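\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\col}{\operatorname{col}}
\newcommand{\blkdiag}{\operatorname{blkdiag}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\Norcone}{\operatorname{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}
\title{Distributed Bidding in Network-Constrained Demand Response: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Load aggregators that bid in a demand response program play a game whose constraints are coupled through the grid. For such a game with quadratic costs, Chen, Scherpen and Monshizadeh showed that a fully distributed algorithm converges to the variational generalized Nash equilibrium, provided that the communication graph is connected and undirected and the step sizes satisfy explicit bounds. This note gives a short proof of their theorem that uses no result of monotone operator theory. A scalar inequality for clipping bounds the decrease of a weighted distance from below by two nonnegative terms. The case where both terms vanish yields convergence, identifies the limit, and proves uniqueness of the equilibrium, all at once. The constants and step-size bounds are the original ones, except that one misprinted inequality is reversed. A two-player example shows that the statement is false with the misprint left in place.
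\end{abstract}

\section{Introduction}
When a distribution network is short of energy, the utility company can buy load adjustments from aggregators. Each bid changes both the price and the line flows, so the aggregators face a generalized Nash game. Chen, Scherpen and Monshizadeh \cite{chen} proposed an algorithm for this game in which every aggregator exchanges data with its neighbours only. Their main result \cite[Theorem~2]{chen} states that, for suitable fixed step sizes, the whole state of the algorithm converges and the bids tend to the variational generalized Nash equilibrium (v-GNE).

Operator splitting is the usual tool for such results. Yi and Pavel \cite{yi} wrote distributed equilibrium seeking as a preconditioned forward-backward iteration, and Gadjov and Pavel \cite{gadjov} adapted this approach to aggregative games. Preconditioners of this type come from primal-dual optimization \cite{he,condat,vu}. The proof in \cite{chen} follows the same line and invokes twelve results of monotone operator theory. It represents the update by a resolvent, establishes maximal monotonicity, and shows that the forward step, the backward step and their composition are averaged. A separate argument shows that every steady state gives a v-GNE.

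Direct estimates are also available. Lorenz and Pock \cite[Theorem~1]{lorenz} prove convergence of preconditioned forward-backward splitting by a distance estimate, and Dai and Yan \cite{dai} use a similar estimate for the Condat--V\~u method. The shortest route to the theorem that we can assemble from existing results goes through \cite{lorenz}. Besides that convergence theorem, it needs five things: (a) two quadratic inequalities for the constants, (b) existence of a steady state, (c) the resolvent form with a maximally monotone operator, (d) the passage from steady states back to equilibria, and (e) uniqueness of the equilibrium.

The contributions of this note are the following:
\begin{itemize}
\item We prove the theorem from (a) and (b) alone, without citing any convergence theorem. A scalar inequality replaces (c). The equality case of the distance estimate replaces both (d) and (e). We prove (a) and (b) in full; the latter is used without proof in \cite{chen}.
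\item We retain the full strength of the theorem. For the quadratic game of \cite{chen}, we assume only a nonempty feasible set, a connected undirected graph, and the original step-size bounds. One of these bounds is printed in \cite{chen} as $\delta_n>2\epsilon$ but used there as $\delta_n<2\epsilon$. We adopt the latter, and show that the printed version allows periodic orbits.
\end{itemize}

The individual tools are known, and the saving comes from the steps that they make unnecessary. The construction of a steady state is adapted from \cite{yi}. The inequalities in (a) also underlie the proof in \cite{chen}. The distance estimate is the one in \cite{lorenz}, except that we keep a square which is discarded there. Keeping such a term is familiar from the convergence of the forward operator's values in forward-backward splitting \cite[Theorem~25.8]{bauschke}, and Li \emph{et al.} \cite{li} use a strong monotonicity term to identify the limit of a different algorithm. Our limit argument is the standard one for paracontractions \cite{elsner}.

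Sections II and III recall the market and the game. Section IV describes the algorithm and proves its convergence. Section V treats the misprinted bound, and Section VI concludes. The three lemmas are proved in the Appendix.

\subsection{Notation}
We write $\col$ for stacking vectors, $\blkdiag$ for block diagonal matrices, $\one$ for the all-ones vector, and $\otimes$ for the Kronecker product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a symmetric positive definite $\Phi$, we set $\|x\|_\Phi^2=\langle x,\Phi x\rangle$. A \emph{box} is a product of nonempty closed intervals, possibly unbounded. The normal cone of a box $X$ at $x\in X$ is
\[
\Norcone_X(x)=\{g\mid \langle g,x'-x\rangle\le0\ \text{for all }x'\in X\},
\]
and $\Norcone_X(x)$ is empty for $x\notin X$.

\subsection{Projections and variational inequalities}
The projection $P$ of $\R$ onto a closed interval is nondecreasing and $1$-Lipschitz. Hence
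\begin{equation}\label{eq:clip}
\big(P(s)-P(t)\big)^2\le\big(P(s)-P(t)\big)(s-t).
\end{equation}
The projection $\proj_X$ onto a box clips each coordinate separately. For a positive diagonal matrix $D$, it follows coordinate by coordinate that
\begin{equation}\label{eq:cone}
x=\proj_X[x-Dg]\iff -g\in\Norcone_X(x).
\end{equation}

Let $\Omega$ be a bounded box, let $K=\{\beta\in\Omega\mid\tilde A\beta\le d\}$ be nonempty, and let $F$ be continuous. We use two textbook facts. First, there is $\beta^*\in K$ such that
\begin{equation}\label{eq:vi}
\langle F(\beta^*),\beta-\beta^*\rangle\ge0\quad\text{for all }\beta\in K,
\end{equation}
see \cite[Corollary~2.2.5]{facchinei}. Second, by linear programming duality, each such $\beta^*$ has a multiplier $y\ge0$ with
\begin{equation}\label{eq:kkt}
-F(\beta^*)-\tilde A^\top y\in\Norcone_\Omega(\beta^*),\quad y^\top(d-\tilde A\beta^*)=0.
\end{equation}
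These are the only outside results in the proof. Existence and the multiplier conditions are quoted in \cite{chen} as well.

\section{Problem Statement}
We recall the scheme of \cite{chen}. The aggregators $n\in\mathcal N=\{1,\dots,N\}$, with $N\ge2$, must jointly cover a deficit $r\ge0$. Their bids form a vector $\beta\in\Omega:=[\underline\beta,\bar\beta]^N$. For a constant $\alpha>0$, the price and the load adjustments are
\[
p=\frac{r-\one^\top\beta}{\alpha N},\qquad x=A\beta+c,
\]
where $A=I-\frac1N\one\one^\top$ and $c=\frac rN\one$.

The adjustments must satisfy $0\le x\le\hat x$ and $-\hat f\le\Pi(e-x)\le\hat f$. Here $\hat x$ and $\hat f$ are the capacities of the aggregators and the lines, $e$ is the scheduled net load, and $\Pi$ is the matrix of flow distribution factors. In terms of the bids, these constraints read $\tilde A\beta\le d$, with
\[
\tilde A=\begin{bmatrix}A\\-A\\-\Pi A\\ \Pi A\end{bmatrix},\qquad
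d=\begin{bmatrix}\hat x-c\\c\\ \hat f-\Pi(e-c)\\ \hat f+\Pi(e-c)\end{bmatrix}\in\R^M.
\]
Aggregator $n$ knows the $n$th column $\tilde A_n$ of $\tilde A$ and a vector $d_n$, where $\sum_n d_n=d$. The convergence proof works for any such decomposition of $d$.

\section{Game Formulation}
Aggregator $n$ chooses $\beta_n$ to minimize
\[
J_n=(a_nx_n+b_n-p)x_n,\qquad a_n,b_n>0,
\]
subject to $\beta\in K:=\{\beta\in\Omega\mid\tilde A\beta\le d\}$. Differentiation gives $\partial J_n/\partial\beta_n=\hat F_n(\beta_n,\one^\top\beta/N)$, where
\begin{gather*}
\hat F_n(\beta_n,\sigma_n)=\mu_n\beta_n+\ell_n\big(\sigma_n-\tfrac rN\big)+\tfrac{N-1}{N}b_n,\\
\mu_n=2a_n\tfrac{N-1}{N}+\tfrac1{\alpha N},\qquad
\ell_n=-2a_n\tfrac{N-1}{N}+\tfrac{N-2}{\alpha N}.
\end{gather*}
Set $\hat F(\beta,\sigma)=\col(\hat F_n(\beta_n,\sigma_n))_{n\in\mathcal N}$. The pseudo-gradient of the game is then $F(\beta)=\hat F(\beta,\frac1N\one\one^\top\beta)$. A \emph{v-GNE} is a point $\beta^*\in K$ that satisfies \eqref{eq:vi}. In particular, one exists whenever $K$ is nonempty.

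\section{Algorithm Analysis}
\subsection{Algorithm description}
The aggregators communicate over a connected undirected graph with positive weights and Laplacian $L$. Thus $L$ is symmetric and positive semidefinite, $L\one=0$, and the range of $L$ consists of all vectors with zero sum. Let
\[
L_\lambda=L\otimes I_M,\quad \bar A=\blkdiag(\tilde A_n)_{n},\quad \bar d=\col(d_n)_{n}.
\]

Besides its bid, aggregator $n$ stores an estimate $\sigma_n\in\R$ of the mean bid, a multiplier $\lambda_n\in\R^M$, and auxiliary variables $\psi_n\in\R$ and $z_n\in\R^M$. It uses a common gain $\kappa>0$ and positive step sizes $\tau_n,\upsilon_n,\rho_n,\delta_n,\eta_n$. These form the diagonal matrices $\tau,\upsilon,\rho,\delta,\eta$, where $\delta_n$ and $\eta_n$ are each repeated $M$ times. With $\omega=\col(\beta,\psi,\sigma,z,\lambda)$, Algorithm~1 of \cite{chen} is the iteration $\omega^{k+1}=T(\omega^k)$ of the continuous map $T:\omega\mapsto\omega^+$ given by
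\begin{equation}\label{eq:alg}
\begin{aligned}
\beta^+&=\proj_\Omega\big[\beta-\tau(\hat F(\beta,\sigma)+\bar A^\top\lambda)\big],\\
\psi^+&=\psi+\upsilon L\sigma,\\
\sigma^+&=\sigma+\rho\big(\kappa(\beta-\sigma)-L(2\psi^+-\psi)\big),\\
z^+&=z+\delta L_\lambda\lambda,\\
\lambda^+&=\proj_{\R_+^{NM}}\big[\lambda-\eta\big(L_\lambda\lambda+\bar d-\bar A(2\beta^+-\beta)\\
&\hspace{8em}+L_\lambda(2z^+-z)\big)\big].
\end{aligned}
\end{equation}

To treat the five updates together, define a box $X$, a matrix $D$, an affine map $\mathcal A$ and a matrix $C$ by
\begin{align*}
X&=\Omega\times\R^N\times\R^N\times\R^{NM}\times\R_+^{NM},\\
D&=\blkdiag(\tau,\upsilon,\rho,\delta,\eta),\\
\mathcal A(\omega)&=\col\big(\hat F(\beta,\sigma),\,0,\,\kappa(\sigma-\beta),\,0,\,\bar d+L_\lambda\lambda\big),\\
C\omega&=\col\big(0,\,0,\,L\psi,\,0,\,L_\lambda z-\bar A\beta\big).
\end{align*}
Since $C^\top\omega=\col(-\bar A^\top\lambda,L\sigma,0,L_\lambda\lambda,0)$, the update \eqref{eq:alg} is
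\begin{equation}\label{eq:compact}
\omega^+=\proj_X\!\big[\omega-D\big(\mathcal A(\omega)-C^\top\omega+C(2\omega^+-\omega)\big)\big].
\end{equation}
This equation determines $\omega^+$ uniquely, because $C$ is strictly block lower triangular.

\subsection{Steady-state analysis}
By \eqref{eq:cone} and \eqref{eq:compact},
\begin{equation}\label{eq:fixed}
T(\omega)=\omega\iff-\mathcal A(\omega)-(C-C^\top)\omega\in\Norcone_X(\omega).
\end{equation}
Thus the steady states are the zeros of $\mathcal A+\mathcal B$, where $\mathcal B:=\Norcone_X+C-C^\top$. These are the mappings $\mathcal A$ and $\mathcal B$ of \cite{chen}. We only need to pass from equilibria to steady states, and never in the other direction.

\begin{lemma}\label{lem:lift}
Every v-GNE $\beta^*$ is the first block of a fixed point $\omega^*$ of $T$ with $\sigma^*=\frac1N\one\one^\top\beta^*$.
\end{lemma}
\begin{proof}
See Appendix.
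\end{proof}

\subsection{Convergence analysis}
Let $Q$ be the linear part of $\mathcal A$. It acts as zero on $(\psi,z)$, as $L_\lambda$ on $\lambda$, and as
\[
R_n=\begin{bmatrix}\mu_n&\ell_n\\-\kappa&\kappa\end{bmatrix}
\]
on each pair $(\beta_n,\sigma_n)$. The step sizes in \cite{chen} are bounded in terms of the constant\footnote{The numbers $\lambda_{\min}(R_n+R_n^\top)$ and $2\|R_n\|^2$ are called $\bar\epsilon_n$ and $\underline\epsilon_n$ in \cite{chen}, where they are written out by the quadratic formula. We do not need those expressions.}
\begin{equation}\label{eq:eps}
\epsilon=\min\left\{\frac{\min_n\lambda_{\min}(R_n+R_n^\top)}{2\max_n\|R_n\|^2},\ \frac1{\|L\|}\right\}.
\end{equation}
The first group of bounds is
\begin{equation}\label{eq:step1}
0<\tau_n,\upsilon_n,\delta_n<2\epsilon\quad\text{for all }n\in\mathcal N,
\end{equation}
which forces $\epsilon>0$. Put $\theta_\tau=1/\max_n\tau_n-1/(2\epsilon)$, and define $\theta_\upsilon,\theta_\rho,\theta_\delta,\theta_\eta$ in the same way. By \eqref{eq:step1}, the numbers $\theta_\tau,\theta_\upsilon,\theta_\delta$ are positive. The remaining bounds are
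\begin{equation}\label{eq:step2}
\theta_\rho>\frac{\|L\|^2}{\theta_\upsilon},\qquad
\theta_\eta>\frac{\|\bar A\|^2}{\theta_\tau}+\frac{\|L\|^2}{\theta_\delta}.
\end{equation}

We measure distances with the symmetric matrix $\Phi:=D^{-1}+C+C^\top$, which is the preconditioner of \cite{chen}. The next lemma turns the bounds into two quadratic inequalities. It shows in particular that $\Phi$ is positive definite.

\begin{lemma}\label{lem:quad}
If \eqref{eq:step1} and \eqref{eq:step2} hold, then for all $u$ and all $h\ne0$,
\[
\langle u,Qu\rangle\ge\epsilon\|Qu\|^2,\qquad
\langle h,\Phi h\rangle>\tfrac1{2\epsilon}\|h\|^2.
\]
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

Together with \eqref{eq:clip}, these inequalities give the distance estimate and its equality case.

\begin{lemma}\label{lem:descent}
Let \eqref{eq:step1} and \eqref{eq:step2} hold, and let $\omega^*$ be a fixed point of $T$. Then, for every $\omega$,
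\[
\|T(\omega)-\omega^*\|_\Phi\le\|\omega-\omega^*\|_\Phi.
\]
If equality holds, then $T(\omega)=\omega$ and $(\beta,\sigma)=(\beta^*,\sigma^*)$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

The main theorem now follows by applying Lemma~\ref{lem:descent} at two fixed points.

\begin{theorem}\label{thm:main}
Let $K$ be nonempty and the communication graph be connected and undirected. Let $\kappa>0$, and let the positive step sizes satisfy \eqref{eq:step1} and \eqref{eq:step2}. Then the game of Section III has exactly one v-GNE $\beta^*$. From every initial state, the iterates $\omega^k$ of \eqref{eq:alg} converge to a zero of $\mathcal A+\mathcal B$. Moreover, $\beta^k\to\beta^*$ and $\sigma_n^k\to\one^\top\beta^*/N$ for all $n\in\mathcal N$.
\end{theorem}
\begin{proof}
Take any v-GNE $\beta^*$, and let $\omega^*$ be given by Lemma~\ref{lem:lift}. By Lemma~\ref{lem:descent}, the distances $\|\omega^k-\omega^*\|_\Phi$ are nonincreasing. Hence they converge, and some subsequence $\omega^{k_j}$ has a limit $\omega^\infty$. By continuity, $\omega^{k_j+1}\to T(\omega^\infty)$. So $\omega^\infty$ and $T(\omega^\infty)$ are at the same distance from $\omega^*$. The equality case of Lemma~\ref{lem:descent} gives
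\[
T(\omega^\infty)=\omega^\infty,\qquad(\beta^\infty,\sigma^\infty)=(\beta^*,\sigma^*).
\]
Now apply Lemma~\ref{lem:descent} at the fixed point $\omega^\infty$. The distances $\|\omega^k-\omega^\infty\|_\Phi$ are nonincreasing and tend to zero along $k_j$. Thus $\omega^k\to\omega^\infty$, which is a zero of $\mathcal A+\mathcal B$ by \eqref{eq:fixed}. Finally, $\beta^*$ was an arbitrary v-GNE and equals $\lim_k\beta^k$, so the v-GNE is unique.
\end{proof}

\begin{remark}
Conditions \eqref{eq:step1} and \eqref{eq:step2} are conditions (23)--(25) of \cite{chen}, with $\delta_n<2\epsilon$ in place of the printed $\delta_n>2\epsilon$. The appendix of \cite{chen} uses the same reading, in the form $\delta^{-1}\succ\frac1{2\epsilon}I$. That paper also assumes Slater's condition, a bound (21) on the spread of the $\mu_n$, and an interval (22) for $\kappa$. We use none of these. All that we need from $\kappa$ is $\epsilon>0$, that is, $(\ell_n-\kappa)^2<4\kappa\mu_n$ for all $n$, and this already follows from $0<\tau_n<2\epsilon$. Hence Theorem~\ref{thm:main} contains \cite[Theorem~2]{chen} with the misprint corrected. The zero of $\mathcal A+\mathcal B$ is not unique, since any multiple of $\one$ can be added to $\psi$.
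\end{remark}

\section{Case Study}
This section is not part of the proof. It shows that the state need not converge under the printed bound $\delta_n>2\epsilon$.

Take two aggregators joined by a communication link of weight one, with $a_n=b_n=\kappa=1$ and $\alpha=1/2$. Then $\mu_n=2$ and $\ell_n=-1$, so $\epsilon>0$. Condition (21) of \cite{chen} holds because $\mu_1=\mu_2$. Condition (22) reads $\kappa\in(\sqrt2-1,\sqrt2+1)$ and holds too. Let there be one power line, with $\Pi=[1\ \ 1]$.

Choose $\tau_n=\upsilon_n=\epsilon$ and $\eta_n=1$, and take $\rho_n$ small enough for the first inequality in \eqref{eq:step2}. Let $\delta_1=\delta_2=t>2\epsilon$. As $t\downarrow2\epsilon$, we have $1/\theta_\delta\to-\infty$, so we can fix $t$ such that the second inequality in \eqref{eq:step2} holds. The remaining data do not affect these inequalities. Set $r=2$, $e=\one$, $\hat x=2\cdot\one$, $\hat f=6t$ and $\Omega=[0,1]^2$. The bids $(\frac12,\frac12)$ are strictly feasible, so all the printed hypotheses are met.

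The last row of $\tilde A$ is $\Pi A=0$. In the decomposition of $d$ used in \cite{chen}, the last entry of $d_n$ is $(\hat f-\Pi c)/2+e_n=3t$. Let $\zeta\in\R^2$ collect the last entries of $z_1,z_2$, and let $y\in\R^2$ collect those of $\lambda_1,\lambda_2$. They evolve independently of the other variables:
\begin{align*}
\zeta^+&=\zeta+tLy,\\
y^+&=\proj_{\R^2_+}\big[y-Ly-3t\one-L(2\zeta^+-\zeta)\big].
\end{align*}
Starting from $\zeta=(0,t)$ and $y=(1,0)$, we obtain $\zeta^+=(t,0)$ and $y^+=\proj_{\R_+^2}(-6t,1)=(0,1)$. The two aggregators have exchanged their values. By symmetry, the next step exchanges them back, so $\omega^k$ does not converge.

\section{Conclusion}
Under the step-size bounds of \cite{chen}, with one misprint corrected, convergence of the distributed bidding algorithm follows from one distance estimate. Its equality case identifies the limiting bids and shows that the v-GNE is unique. Resolvents, maximal monotonicity, averaged mappings and the characterization of steady states as equilibria are not needed.

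\begin{thebibliography}{99}
\bibitem{chen}
X.~Chen, J.~M.~A. Scherpen, and N.~Monshizadeh, ``Optimal bidding strategies in network-constrained demand response: A distributed aggregative game theoretic approach,'' arXiv:2404.00968, 2024.

\bibitem{yi}
P.~Yi and L.~Pavel, ``An operator splitting approach for distributed generalized Nash equilibria computation,'' \emph{Automatica}, vol.~102, pp.~111--121, 2019. See also arXiv:1703.05388.

\bibitem{gadjov}
D.~Gadjov and L.~Pavel, ``Single-timescale distributed GNE seeking for aggregative games over networks via forward-backward operator splitting,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, no.~7, pp.~3259--3266, 2021.

\bibitem{he}
B.~He and X.~Yuan, ``Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective,'' \emph{SIAM Journal on Imaging Sciences}, vol.~5, no.~1, pp.~119--149, 2012.

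\bibitem{condat}
L.~Condat, ``A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms,'' \emph{Journal of Optimization Theory and Applications}, vol.~158, no.~2, pp.~460--479, 2013.

\bibitem{vu}
B.~C. V\~u, ``A splitting algorithm for dual monotone inclusions involving cocoercive operators,'' \emph{Advances in Computational Mathematics}, vol.~38, no.~3, pp.~667--681, 2013.

\bibitem{lorenz}
D.~A. Lorenz and T.~Pock, ``An inertial forward-backward algorithm for monotone inclusions,'' \emph{Journal of Mathematical Imaging and Vision}, vol.~51, no.~2, pp.~311--325, 2015.

\bibitem{dai}
S.~Dai and M.~Yan, ``Unified ergodic primal-dual gap rates with unhalved primal stepsizes,'' arXiv:2606.21482, 2026.

\bibitem{bauschke}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.

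\bibitem{li}
W.~Li, L.~Pavel, P.~J. Antsaklis, and H.~Lin, ``On the convergence of discrete-time primal-dual algorithm for distributed GNE seeking,'' arXiv:2611.34757, 2026.

\bibitem{elsner}
L.~Elsner, I.~Koltracht, and M.~Neumann, ``Convergence of sequential and asynchronous nonlinear paracontractions,'' \emph{Numerische Mathematik}, vol.~62, pp.~305--319, 1992.

\bibitem{facchinei}
F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Take $y$ from \eqref{eq:kkt} and put $s=(d-\tilde A\beta^*)/N\ge0$. Set $\sigma^*=\frac1N\one\one^\top\beta^*$ and $\lambda^*=\one\otimes y$. Choose $\psi^*$ and $z^*$ such that
\[
L\psi^*=\kappa(\beta^*-\sigma^*),\qquad
L_\lambda z^*=\bar A\beta^*-\bar d+\one\otimes s.
\]
This is possible because the $N$ blocks of each right-hand side sum to zero. Since $L\sigma^*=0$ and $L_\lambda\lambda^*=0$, we get
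\begin{multline*}
\mathcal A(\omega^*)+(C-C^\top)\omega^*\\
=\col\big(F(\beta^*)+\tilde A^\top y,\,0,\,0,\,0,\,\one\otimes s\big).
\end{multline*}
The relations $s\ge0$, $y\ge0$ and $y^\top s=0$ give $-s\in\Norcone_{\R_+^M}(y)$. Together with \eqref{eq:kkt}, this places the negative of the displayed vector in $\Norcone_X(\omega^*)$. Hence $T(\omega^*)=\omega^*$ by \eqref{eq:fixed}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
We check the first inequality on each block of $Q$. By \eqref{eq:eps}, every $\xi\in\R^2$ satisfies
\[
\langle\xi,R_n\xi\rangle\ge\epsilon\|R_n\|^2\|\xi\|^2\ge\epsilon\|R_n\xi\|^2.
\]
The eigenvalues of the symmetric matrix $L_\lambda$ lie in $[0,1/\epsilon]$, so $L_\lambda\succeq\epsilon L_\lambda^2$. Adding over the blocks gives the claim.

For the second inequality, write $h=\col(\beta,\psi,\sigma,z,\lambda)$. Then $\langle h,\Phi h\rangle-\frac1{2\epsilon}\|h\|^2$ is at least
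\begin{align*}
&\big(\theta_\tau\|\beta\|^2-2\langle\beta,\bar A^\top\lambda\rangle\big)
+\big(\theta_\upsilon\|\psi\|^2+2\langle\psi,L\sigma\rangle\big)\\
&\quad+\big(\theta_\delta\|z\|^2+2\langle z,L_\lambda\lambda\rangle\big)
+\theta_\rho\|\sigma\|^2+\theta_\eta\|\lambda\|^2.
\end{align*}
If $(\sigma,\lambda)=0$, this is positive by \eqref{eq:step1}. Otherwise, completing the square in each bracket bounds it from below by
\[
\Big(\theta_\rho-\frac{\|L\|^2}{\theta_\upsilon}\Big)\|\sigma\|^2
+\Big(\theta_\eta-\frac{\|\bar A\|^2}{\theta_\tau}-\frac{\|L\|^2}{\theta_\delta}\Big)\|\lambda\|^2,
\]
which is positive by \eqref{eq:step2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Put $u=\omega-\omega^*$, $v=T(\omega)-\omega^*$ and $h=v-u$. The arguments of the projection in \eqref{eq:compact} at $\omega$ and at $\omega^*$ differ by $D(\Phi u-Qu-2Cv)$, and their projections differ by $v$. Apply \eqref{eq:clip} in each coordinate, divide by the step size of that coordinate, and add. This gives
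\[
\langle v,D^{-1}v\rangle\le\langle v,\Phi u-Qu-2Cv\rangle.
\]
Since $\langle v,D^{-1}v\rangle+2\langle v,Cv\rangle=\langle v,\Phi v\rangle$, it says that $\langle v,\Phi h\rangle\le-\langle v,Qu\rangle$. Using $v=u+h$ and the first inequality of Lemma~\ref{lem:quad}, we obtain
\begin{align*}
\|u\|_\Phi^2-\|v\|_\Phi^2
&=\|h\|_\Phi^2-2\langle v,\Phi h\rangle\\
&\ge\|h\|_\Phi^2+2\langle h,Qu\rangle+2\epsilon\|Qu\|^2\\
&=\big(\|h\|_\Phi^2-\tfrac1{2\epsilon}\|h\|^2\big)+\tfrac1{2\epsilon}\|h+2\epsilon Qu\|^2.
\end{align*}
By the second inequality of Lemma~\ref{lem:quad}, the first term is positive unless $h=0$. So the sum is nonnegative, and it vanishes only if $h=0$ and $Qu=0$. Now $h=0$ means $T(\omega)=\omega$. Each $R_n$ is invertible, because $\epsilon>0$ makes $R_n+R_n^\top$ positive definite. Hence $Qu=0$ implies $(\beta,\sigma)=(\beta^*,\sigma^*)$.
\end{proof}

\end{document}
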